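\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,bm}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\V}{\mathrm{Var}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\pf}{\noindent\textbf{Proof: }}
\newcommand{\e}{\hfill$\blacksquare$\medskip}
\numberwithin{equation}{section}

\begin{document}

\begin{frontmatter}
\title{A Short Proof of the Integral Norm Bound for KL-divergence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Yao and Liu bounded the Kullback--Leibler divergence (KL-divergence) by the $L^1$ and $L^2$ distances between two densities, a logarithmic moment of the reference density, and terms depending on a truncation interval. We derive their bound, with a misprint corrected, from one pointwise inequality and H\"older's inequality. The proof uses no truncation and gives a smaller bound, in which no upper or lower bound on the reference density appears. As an application, we obtain the rate $O(n^{-1/2}\ln^{5/4}n)$ in the entropic conditional central limit theorem for i.i.d.\ pairs, assuming a finite fourth moment and finite expected conditional Fisher information.
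\end{abstract}
\end{frontmatter}

\section{Introduction}

Let $X$ and $Y$ be real random variables with densities $p$ and $q$. Pinsker's inequality says that
\begin{equation}
\KL(X\|Y):=\int_\R p\ln\frac pq\ \ge\ \frac12\|p-q\|_1^2 .
\end{equation}
An inequality in the opposite direction needs more information, because a small mass placed where $q$ is tiny can make the divergence arbitrarily large.

One possibility is to bound the likelihood ratio. Verd\'u (2014) \cite[Theorem 7]{Verdu} proved the following reverse Pinsker inequality, which was refined by Sason \cite{Sason} and Binette \cite{Binette}.

\begin{lemma}\label{lem:verdu}
If $p\le Mq$ for some $M>1$, then
$$\KL(X\|Y)\le \frac{M\ln M}{2(M-1)}\|p-q\|_1.$$
\end{lemma}

For unbounded ratios, Kaji (2026) \cite[Theorem 2]{Kaji} gave bounds in terms of the Hellinger distance and truncated moments of $\ln(p/q)$.

Another possibility is to use the $L^2$ distance. Let $G$ be a standard Gaussian random variable and $\phi$ its density. Following work of Bobkov, Chistyakov and G\"otze \cite{BCG}, Bobkov and Marsiglietti (2019) \cite[Proposition 2.1]{BM} obtained a bound whose one-dimensional case is as follows.

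\begin{lemma}\label{lem:BM}
If $\E X^2=1$ and $0<\Delta:=\|p-\phi\|_2\le 1/e$, then $\KL(X\|G)\le C\Delta\ln^{5/4}(1/\Delta)$, where $C$ is an absolute constant.
\end{lemma}

Yao and Liu (2024) treated general reference densities. For $s>1$ put
$$K_s:=\big(\E|\ln q(X)|^s\big)^{1/s}.$$
Their main theorem \cite[Theorem 2.1]{YL} is the subject of this paper.

\begin{theorem}[Yao and Liu]\label{thm:YL}
Suppose that $0<q\le B<\infty$ on $\R$. Then for all $A>0$ and $s>1$,
\begin{equation}\label{eq:YL}
\begin{aligned}
\KL(X\|Y)\le{}&(1+|\ln B|)\big[\P(|Y|\ge A)+\|p-q\|_1\big]\\
&+K_s\big[\P(|Y|\ge A)+\|p-q\|_1\big]^{1-1/s}\\
&+\Big(1+\sup_{|y|\le A}\frac1{q(y)}\Big)\|p-q\|_2^2 .
\end{aligned}
\end{equation}
\end{theorem}

\begin{remark}
The statement printed in \cite{YL} omits the plus sign at the start of the last line of \eqref{eq:YL}, so that two terms appear to be multiplied. This is a misprint. The sum is what the proof there arrives at, in (2.15)--(2.17), and what its Corollary 2.1 uses. The product version is false, as we show in \ref{app}.
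\end{remark}

The proof in \cite{YL}, the only one we know, follows the same plan as \cite{BCG,BM}. It uses a $\chi^2$-type estimate on $[-A,A]$, divides the complement according to the sign of $p-q$, and controls the tail by a chain of further estimates. Our observation is that the interval is unnecessary: the integrand can be bounded everywhere by one expression that contains $(p-q)^+$ as a factor. Two steps of our argument are borrowed. Discarding the set $\{p\le q\}$ is the first step in the proof of Lemma \ref{lem:verdu}, and H\"older's inequality is applied to a logarithmic moment in both \cite{YL} and \cite{Kaji}.

The paper is organized as follows. Section \ref{sec:general} contains the whole proof of Theorem \ref{thm:YL}, in the stronger form of Theorem \ref{thm:main}, and the resulting comparison of modes of convergence. The remaining parts are applications. Section \ref{sec:gauss} extends Lemma \ref{lem:BM} to random densities, and Section \ref{sec:cclt} uses this to reprove and improve the rate theorem of \cite{YL} for the conditional central limit theorem. Lemmas \ref{lem:verdu} and \ref{lem:BM} are not used in any proof.

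\section{Upper Bounds for KL-divergence without Truncation}

We write $a^+=\max\{a,0\}$, and $X\ll Y$ when $p=0$ almost everywhere on $\{q=0\}$. Integrals are with respect to Lebesgue measure, and $0\cdot\infty=0$.

\subsection{The General Case}\label{sec:general}

\begin{theorem}\label{thm:main}
Let $X\ll Y$ have densities $p,q$. Put $h:=(p-q)^+$ and $\delta:=\int h=\frac12\|p-q\|_1$. Then for every $s>1$,
\begin{equation}\label{eq:main}
\KL(X\|Y)\le\int\big(h+h|\ln q|+h^2\big)\le \delta+K_s\,\delta^{1-1/s}+\|p-q\|_2^2 .
\end{equation}
\end{theorem}

\pf We may work on $\{q>0\}$. There $p\le q+h$ and $1+h/q\le(1+h)\max\{1,1/q\}$. Using $\ln(1+t)\le t$ twice, we get
\begin{equation}\label{eq:point}
p\ln\frac pq\le q\ln\Big(1+\frac hq\Big)+h\ln\Big(1+\frac hq\Big)\le h+h\big(h+|\ln q|\big).
\end{equation}
Integration gives the first inequality. For the second, note that $h^2\le(p-q)^2$ and that, by H\"older's inequality and $h\le p$,
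$$\int h|\ln q|\le\Big(\int h|\ln q|^s\Big)^{1/s}\Big(\int h\Big)^{1-1/s}\le K_s\,\delta^{1-1/s}.$$
\e

\noindent\textbf{Proof of Theorem \ref{thm:YL}: } Since $\delta\le\|p-q\|_1$, each of the three terms on the right of \eqref{eq:main} is at most the corresponding term of \eqref{eq:YL}.
\e

\begin{remark}
The same comparison proves \cite[Theorem 2.2]{YL}, with the same plus sign restored. That theorem allows $q$ to vanish when $X\ll Y$, and replaces $\P(|Y|\ge A)$ and $\sup_{|y|\le A}1/q(y)$ in \eqref{eq:YL} by $\P(q(Y)<1/A)$ and $A$.
\end{remark}

\begin{remark}\label{rem:sharp}
In the term $K_s\delta^{1-1/s}$, the coefficient $1$ cannot be lowered and the exponent cannot be raised; see \ref{app}.
\end{remark}

We next recover \cite[Corollaries 2.1 and 2.2]{YL}, without assuming that $q$ is bounded.

\begin{corollary}
Let $X_n\ll Y$ have densities $p_n,q$, and suppose that $\sup_n\E|\ln q(X_n)|^s<\infty$ for some $s>1$. Then
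$$\|p_n-q\|_2\to0\ \Longrightarrow\ \KL(X_n\|Y)\to0\ \Longrightarrow\ \|p_n-q\|_1\to0 .$$
The three statements are equivalent under either of the following conditions.
\begin{enumerate}
\item $\sup_n\|p_n-q\|_r<\infty$ for some $2<r\le\infty$.
\item $\limsup_n\|p_n\|_2\le\|q\|_2<\infty$.
\end{enumerate}
\end{corollary}

\pf For every $A>0$, the Cauchy--Schwarz inequality gives
$$\tfrac12\|p_n-q\|_1=\int(q-p_n)^+\le\sqrt{2A}\,\|p_n-q\|_2+\P(|Y|>A).$$
Thus $L^2$ convergence implies $L^1$ convergence, and \eqref{eq:main} yields the first implication. The second is Pinsker's inequality.

Now let $\|p_n-q\|_1\to0$. Under condition 1, interpolation between $L^1$ and $L^r$ gives $\|p_n-q\|_2\to0$. Under condition 2, we have $\int p_n\min\{q,M\}\to\int q\min\{q,M\}$ for every $M>0$, so $\liminf_n\int p_nq\ge\|q\|_2^2$. Hence $\|p_n-q\|_2^2=\|p_n\|_2^2-2\int p_nq+\|q\|_2^2\to0$.
\e

\subsection{The Gaussian Case}\label{sec:gauss}

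Put $w(x):=2+x^2/2$. Since $1+|\ln\phi|\le w$, the first inequality in \eqref{eq:main} gives, for every density $p$,
\begin{equation}\label{eq:gauss}
\int p\ln\frac p\phi\le\int w\,(p-\phi)^++\|p-\phi\|_2^2 .
\end{equation}
This bound can be averaged over a random density, that is, a jointly measurable function $p(\omega,x)$ which is almost surely a probability density in $x$.

\begin{theorem}\label{thm:gauss}
Let $p$ be a random density with $\E\int x^2p(x)\,dx=1$ and $\E\|p-\phi\|_2^2\le\Delta^2$, where $0<\Delta\le1/e$. Then, for an absolute constant $C$,
$$\E\int p\ln\frac p\phi\le C\Delta\ln^{5/4}(1/\Delta).$$
\end{theorem}

\pf As in \cite[Lemma 2.3]{BM}, we use the equality of second moments to replace the tail of $p$ by that of $\phi$. It gives $\E\int w\,(p-\phi)=0$. Since $(\phi-p)^+\le\phi$, for $A\ge1$ we obtain
\begin{align*}
\E\int w\,(p-\phi)^+=\E\int w\,(\phi-p)^+
&\le\Big(\int_{-A}^Aw^2\Big)^{1/2}\Delta+\int_{|x|>A}w\phi\\
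&\le C\big(A^{5/2}\Delta+Ae^{-A^2/2}\big).
\end{align*}
Choose $A=\sqrt{2\ln(1/\Delta)}$ and take expectations in \eqref{eq:gauss}.
\e

\section{Conditional Central Limit Theorem}\label{sec:cclt}

In this section $Y$ is a conditioning variable and need not have a density. Let $(X_i,Y_i)$, $i\ge1$, be independent copies of a real pair $(X,Y)$, and set
$$S_n:=\frac{X_1+\cdots+X_n}{\sqrt n},\qquad \bm Y_n:=(Y_1,\dots,Y_n).$$
We denote by $D(Z)$ the KL-divergence of $Z$ from the Gaussian law with the same mean and variance. It is invariant under invertible affine maps. The Fisher information of an absolutely continuous density $p$ is $J(p):=\int_{\{p>0\}}(p')^2/p$. The random variables $D(S_n|\bm Y_n)$ and $J(X|Y)$ are these functionals evaluated at the conditional laws.

Ma, Yao, Yuan and Zhang \cite{MYYZ} proved an entropic conditional central limit theorem under a Fisher information assumption. Ye, Yao, Yuan and Wang (2026) \cite{YYYW} replaced that assumption by a finite entropy condition, without a rate. The rate theorem of Yao and Liu \cite[Theorem 3.3]{YL} assumes absolutely continuous conditional densities, $\E|X|^k<\infty$ and $\E J^u(X|Y)<\infty$, where $k>6$, $u>3$ and $\alpha:=6/k+3/u<1$. Its conclusion is that, for every small $\varepsilon>0$,
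\begin{equation}\label{eq:YLrate}
\E D(S_n|\bm Y_n)=O\big(n^{-\frac{1-\alpha}{4+\alpha}+\varepsilon}\big).
\end{equation}
Their proof applies a uniform local limit theorem to each good realization of $\bm Y_n$ and estimates the bad realizations separately. With Theorem \ref{thm:gauss}, we need only the mean square $L^2$ distance, which is accessible through Plancherel's theorem. Second moments of conditional densities were also used by Reeves \cite{Reeves} to bound the expected KL-divergence of Gaussian projections.

\subsection{Local Limit Theorem in Mean Square}

The following inequality is due to Zhang \cite{Zhang}. We include its proof.

\begin{lemma}\label{lem:cf}
If $p$ is an absolutely continuous density with $J(p)<\infty$, then its characteristic function $f$ satisfies $|f(\theta)|^2\le J(p)/(J(p)+\theta^2)$ for all $\theta\in\R$.
\end{lemma}

\pf We have $p'=0$ almost everywhere on $\{p=0\}$, so $\int|p'|\le\sqrt{J(p)}$ and $p$ vanishes at $\pm\infty$. Hence $\int p'=0$ and $\int e^{i\theta x}p'(x)\,dx=-i\theta f(\theta)$. By the Cauchy--Schwarz inequality,
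$$\theta^2|f(\theta)|^2=\Big|\int\big(e^{i\theta x}-f(\theta)\big)p'(x)\,dx\Big|^2\le\big(1-|f(\theta)|^2\big)J(p),$$
which rearranges to the claim.
\e

\begin{theorem}\label{thm:llt}
Suppose that $X$ has almost surely an absolutely continuous conditional density given $Y$, and that
$$\E(X|Y)=0,\quad \E X^2=1,\quad \E X^4<\infty,\quad \E J(X|Y)<\infty.$$
Let $p_n$ be the conditional density of $S_n$ given $\bm Y_n$. Then
$$\E\|p_n-\phi\|_2^2\le C/n,\qquad n\ge5,$$
where $C$ depends only on $\E X^4$ and $\E J(X|Y)$.
\end{theorem}

\pf Fix $t\in\R$, put $\theta=t/\sqrt n$, and write
$$f_Y:=\E(e^{i\theta X}|Y),\qquad f:=\E f_Y,\qquad g:=\E|f_Y|^2,\qquad \gamma:=e^{-\theta^2/2}.$$
Let $J_0:=\max\{1,\E J(X|Y)\}$ and $\rho:=(1+\theta^2/J_0)^{-1}$. The function $j\mapsto j/(j+\theta^2)$ is nondecreasing and concave on $(0,\infty)$, so Lemma \ref{lem:cf} and Jensen's inequality give $|f|^2\le g\le\rho$. Also $\gamma^2\le(1+\theta^2)^{-1}\le\rho$.

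By Taylor's formula, $|f_Y-1|\le\theta^2\,\E(X^2|Y)/2$. Moreover, $X$ and $G$ have the same first two moments. Therefore
$$g-|f|^2\le\E|f_Y-1|^2\le\frac{\theta^4}4\E X^4,\qquad |f-\gamma|\le\frac{|\theta|^3}6\big(\E|X|^3+\E|G|^3\big).$$

The Fourier transform of $p_n$ is $\hat p_n(t)=\prod_{i=1}^nf_{Y_i}$, and $\hat\phi(t)=\gamma^n$. By independence, $\E\hat p_n(t)=f^n$ and $\E|\hat p_n(t)|^2=g^n$. Hence
\begin{align*}
\E|\hat p_n(t)-\hat\phi(t)|^2&=\big(g^n-|f|^{2n}\big)+|f^n-\gamma^n|^2\\
&\le\big(n(g-|f|^2)+n^2|f-\gamma|^2\big)\rho^{n-1}\\
&\le\frac Cn\,(t^4+t^6)\Big(1+\frac{t^2}{5J_0}\Big)^{-4}.
\end{align*}
The last step uses Bernoulli's inequality in the form $(1+x/n)^{(n-1)/4}\ge1+x/5$ for $x\ge0$ and $n\ge5$. The final expression is integrable in $t$, so the theorems of Tonelli and Plancherel complete the proof.
\e

\subsection{Convergence Rate for $\E D(S_n|\mathbf{Y}_n)$}

\begin{theorem}\label{thm:rate}
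Assume the following conditions.
\begin{enumerate}
\item Almost surely, $X$ has an absolutely continuous conditional density given $Y$.
\item $\E X^4<\infty$ and $\E J(X|Y)<\infty$.
\end{enumerate}
Then
$$\E D(S_n|\bm Y_n)=O\big(n^{-1/2}\ln^{5/4}n\big).$$
\end{theorem}

\pf The assumptions give $\sigma^2:=\E\V(X|Y)\in(0,\infty)$. Replacing $X$ by $(X-\E(X|Y))/\sigma$ preserves both conditions and, by affine invariance, does not change $D(S_n|\bm Y_n)$. So we may assume that $\E(X|Y)=0$ and $\E X^2=1$.

If $Z$ has a density, mean zero and variance $v$, then
$$\KL(Z\|G)=D(Z)+\tfrac12(v-1-\ln v)\ge D(Z).$$
Thus $D(S_n|\bm Y_n)\le\int p_n\ln(p_n/\phi)$ almost surely. Now $\E\int x^2p_n(x)\,dx=\E S_n^2=1$, and $\E\|p_n-\phi\|_2^2\le C/n$ by Theorem \ref{thm:llt}. For large $n$, Theorem \ref{thm:gauss} applies with $\Delta=\sqrt{C/n}$ and gives the result.
\e

\begin{remark}
The hypotheses of \eqref{eq:YLrate} imply those of Theorem \ref{thm:rate}, and $(1-\alpha)/(4+\alpha)<1/4$. So Theorem \ref{thm:rate} contains \cite[Theorem 3.3]{YL}. We do not claim that its rate is optimal.
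\end{remark}

\appendix

\section{The Missing Plus Sign and Sharpness}\label{app}

Fix $s>1$ and $\varepsilon\in(0,1)$. For $m\ge1$ take
$$q=\phi,\qquad p=(1-\varepsilon)\phi+\varepsilon\phi_m,\qquad \phi_m(x):=\phi(x-m).$$
Since $p\ge(1-\varepsilon)\phi$ and $p\ge\varepsilon\phi_m$,
\begin{equation}\label{eq:lower}
\KL(X\|Y)\ge(1-\varepsilon)\ln(1-\varepsilon)+\varepsilon\int\phi_m\ln\frac{\varepsilon\phi_m}\phi\ge\frac{\varepsilon m^2}2-\ln2 .
\end{equation}
Also $\delta\le\varepsilon$ and $\|p-q\|_2^2\le2\varepsilon^2\|\phi\|_2^2\le\varepsilon^2$. We may write $X=G+m\eta$, where $\eta$ is a Bernoulli variable with mean $\varepsilon$, independent of $G$. Since $|\ln\phi(x)|=x^2/2+\ln\sqrt{2\pi}$, we have $K_s\le C_sm^2$ with $C_s$ depending only on $s$, and
$$K_s=(1+o(1))\,\varepsilon^{1/s}m^2/2,\qquad m\to\infty.$$

Fix $A>0$ and take $B=\phi(0)$. If the last two terms of \eqref{eq:YL} were multiplied, its right side would be at most $C+C\varepsilon^2m^2$, with $C$ depending only on $A$ and $s$. This contradicts \eqref{eq:lower} when $\varepsilon<1/(2C)$ and $m$ is large.

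On the other hand, the right side of \eqref{eq:main} is at most $(1+o(1))\varepsilon m^2/2$ as $m\to\infty$, which matches \eqref{eq:lower}. A smaller coefficient or a larger exponent in the term $K_s\delta^{1-1/s}$ would reduce this leading term and contradict \eqref{eq:lower}. This proves Remark \ref{rem:sharp}.

\end{document}
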